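# A Sharp Order Condition for Correlated Random Coefficients Models with Multidimensional First Stage Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many values must an instrument take to identify the mean coefficients of a correlated random coefficients model when the first stage has several unobservables? Suppose the outcome is a polynomial of degree $p$ in the treatment, the instrument takes $K$ values, and first stage heterogeneity has dimension $d$. I show that at most $\max\{0,K-d-p+\lfloor K/d\rfloor\}$ independent linear combinations of the mean coefficients are identified, even if the first stage is known. This bound, capped at $p+1$, is attained for every $K$, $d$ and $p$. In particular, the fewest instrument values that can identify the average structural function is $d+\lceil 2pd/(d+1)\rceil$. For the linear model with $d\ge2$ and the minimal $K=d+1$, exactly two kinds of first stage identify the average partial effect. One has a homogeneous instrument contrast. The other includes Leontief demand with unrestricted heterogeneity.

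## 1 Introduction

Consider the polynomial correlated random coefficients (CRC) model
$$
Y=B_0+B_1X+\cdots+B_pX^p,\qquad X=h_Z(V). \tag{1}
$$
Here $Y$ is an outcome, $X$ is a continuous treatment, and $Z\in\{1,\dots,K\}$ is an instrument. The unobservables $B=(B_0,\dots,B_p)'$ and $V\in\mathbb R^d$ are independent of $Z$ but may depend on each other in any way. The vector $\mathbb E(B)$ determines the average structural function, and with it every average treatment effect.

Masten and Torgovitsky (2014, 2016) study the case in which $V$ is scalar and each $h_z$ is strictly increasing. This restriction, called rank invariance, was used by Florens, Heckman, Meghir and Vytlacil (2008) with a continuous instrument. Masten and Torgovitsky show that $K=p+1$ values are enough under a relevance condition. Newey and Stouli (2018) show that this condition cannot hold with fewer.

Masten and Torgovitsky regard scalar first stage heterogeneity as their most contentious assumption. They also observe that results in this literature trade the dimension of heterogeneity against variation in the instrument. This paper asks for the exact terms of that trade in their model.

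Earlier work on $d>1$ is mostly negative or relies on continuous instruments. Kasy (2011) shows that control functions generally cease to exist. For a linear first stage with random coefficients, Hoderlein, Holzmann and Meister (2017) prove nonidentification results, while Masten (2018) identifies the distribution of the outcome slope with a continuous instrument. Navjeevan, Pinto and Santos (2023) and Goff (2024) characterize identification under general selection models, but for discrete treatments. I know of no result that gives the number of instrument values needed in (1) when $d>1$.

The answer is an order condition. Identifying $s\ge1$ independent linear combinations of $\mathbb E(B)$ requires
$$
K\ \ge\ d+\frac{d}{d+1}\,(p+s-1). \tag{2}
$$
Whenever (2) holds and $s\le p+1$, some first stage identifies that many. Setting $d=1$ and $s=p+1$ recovers $K\ge p+1$. Rank invariance is therefore not necessary for identification with a discrete instrument, and no first stage can relax it more cheaply than (2) allows. Like the textbook order condition, (2) is not sufficient for a given first stage.

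With $g=p+s-1$, condition (2) reads $g\ge(d+1)(g-K+d)$. This is the Brill–Noether inequality, which determines when a general algebraic curve of genus $g$ carries a linear series of degree $K$ and dimension $d$. My construction for sharpness uses the linear series on cuspidal rational curves studied by Eisenbud and Harris (1983). Necessity needs a separate argument, because the first stage is an arbitrary smooth map and the analyst may use any feature of the data.

Section 2 proves necessity and Section 3 establishes sharpness. Section 4 treats the linear model and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Model and Identification

Let $p\ge1$ and $1\le d\le K$, and suppose each value of $Z$ has positive probability. Write $W(x)\equiv(1,x,\dots,x^p)'$, so that $Y=W(X)'B$. Primes denote transposes, dots denote derivatives, and $y_+\equiv\max\{y,0\}$.

**Assumptions I.**

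**I1. (Moments)** $\mathbb E\|B\|<\infty$.

**I2. (Smooth first stage)** $V$ takes values in an open set $\mathcal V\subseteq\mathbb R^d$, on which each $h_z$ is infinitely differentiable.

**I3. (Exogeneity)** $(B,V)$ is independent of $Z$.

**I4. (Dimension of heterogeneity)** At some $v_0\in\mathcal V$, the numbers $h_z(v_0)$ are distinct and any $d$ of the gradients $\nabla h_z(v_0)$ are linearly independent.

**I5. (Nondegeneracy)** For some $b_0$, the true distribution of $(V,B)$ is bounded below by a positive multiple of Lebesgue measure on a neighborhood of $(v_0,b_0)$.

A condition like I4 is needed for $d$ to be meaningful. If $p+1$ instrument values acted through one scalar index, the analyst could discard the other values and return to the case $d=1$. Assumptions I4 and I5 concern only a neighborhood of one point.

Call $c'\mathbb E(B)$ *identified* if it takes the same value under every distribution of $(V,B)$ that satisfies I1 and I3, has the true marginal distribution of $V$, and generates the true distribution of $(Y,X,Z)$ through the true $h$. The analyst thus knows the whole first stage, so the negative results below also hold when less is known. The set
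$$
\mathcal C\equiv\{c\in\mathbb R^{p+1}: c'\mathbb E(B)\text{ is identified}\}
$$
is a linear subspace.

**Theorem 1.** *Under Assumptions I,*
$$
\dim\mathcal C\ \le\ s^*\equiv\min\big\{p+1,\ (K-d-p+\lfloor K/d\rfloor)_+\big\}.
$$

For integers $1\le s\le p+1$, the inequality $s\le s^*$ is equivalent to (2). The proof rests on the following proposition, which is proved in the appendix.

**Proposition 1.** *Consider the identity*
$$
\sum_{z=1}^K a_z(h_z(v))\,W(h_z(v))=c. \tag{3}
$$

*(a) Under Assumptions I, there is an open ball $D$ centered at $v_0$ with the following properties. The conditions in I4 hold throughout its closure. For each $c\in\mathcal C$, there are smooth functions $a_z:h_z(D)\to\mathbb R$ that satisfy (3) on $D$.*

*(b) Under I1 and I3, suppose (3) holds almost surely at $v=V$ and $\mathbb E|a_Z(X)Y|<\infty$. Then $c\in\mathcal C$ and*
$$
c'\mathbb E(B)=\sum_{z=1}^K\mathbb E[a_z(X)Y\mid Z=z]. \tag{4}
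$$

**Proof of Theorem 1.** Suppose $s\equiv\dim\mathcal C\ge1$, and apply Proposition 1(a) to a basis of $\mathcal C$. This gives an $s$-dimensional space $S$ of tuples $a=(a_1,\dots,a_K)$, each satisfying (3) for some $c(a)$, with $a\mapsto c(a)$ injective. Put $x_z\equiv h_z(v_0)$, $u_z\equiv\nabla h_z(v_0)$ and $m\equiv\lfloor K/d\rfloor$. The vector $(a_z(x_z))_z$ determines $c(a)$, so these vectors form an $s$-dimensional subspace of $\mathbb R^K$.

*Step 1: a dimension inequality.* By (3), $\sum_z a_z(h_z)f(h_z)$ is constant on $D$ for every polynomial $f$ of degree at most $p$. Let $F\in\mathbb R[t]^d$ have degree at most $p$. Take $f=F_i$, differentiate with respect to the $i$th coordinate of $v$, and sum over $i$. This gives
$$
\sum_z\big[\dot a_z(x_z)\,u_z'F(x_z)+a_z(x_z)\,u_z'\dot F(x_z)\big]=0\qquad\text{for all }a\in S. \tag{5}
$$
Define
$$
\mathcal M_1\equiv\{F\in\mathbb R[t]^d:u_z'F(x_z)=0\text{ for all }z\},\qquad
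\mathcal M_2\equiv\{F\in\mathcal M_1:\dot F\in\mathcal M_1\}.
$$
Both are $\mathbb R[t]$-modules of rank $d$. Every such module has a reduced basis $G_1,\dots,G_d$, meaning one for which $\deg\sum_i r_iG_i=\max_i(\deg r_i+\deg G_i)$ for all polynomials $r_i$ (Forney 1975). Its elements of degree at most $q$ then form a space of dimension $\sum_i(q+1-\deg G_i)_+$.

Let $\mu_1\le\dots\le\mu_d$ and $\nu_1\le\dots\le\nu_d$ be the degrees of reduced bases of $\mathcal M_1$ and $\mathcal M_2$. Since $\mathcal M_1$ has codimension $K$, taking $q$ large gives $\sum_i\mu_i=K$. Since the $u_z$ span $\mathbb R^d$, no nonzero constant lies in $\mathcal M_1$. Hence $1\le\mu_1\le m$.

Consider the map $F\mapsto(u_z'\dot F(x_z))_z$ on elements of $\mathcal M_1$ of degree at most $p$. Its kernel consists of those in $\mathcal M_2$. By (5), its image is orthogonal to every $(a_z(x_z))_z$. Therefore
$$
K-s\ \ge\ \sum_i(p+1-\mu_i)_+-\sum_i(p+1-\nu_i)_+. \tag{6}
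$$

*Step 2: if $\nu_i\le p$, then $i<d$ and $\mu_{i+1}\le\nu_i-1$.* Let $G_1,\dots,G_i$ be the first $i$ elements of the reduced basis of $\mathcal M_2$. Let $\mathcal L$ be their span over the field $\mathbb R(t)$. For $l\le i$, both $\dot G_l$ and $\nu_lG_l-t\dot G_l$ lie in $\mathcal M_1$ and have degree at most $\nu_i-1$. The span of these vectors contains $\mathcal L$ and every $\dot G_l$. If some $\dot G_l\notin\mathcal L$, then $\mathcal M_1$ has $i+1$ independent elements of degree at most $\nu_i-1$, and the claim follows.

Suppose instead that $\mathcal L$ is closed under differentiation. The derivative of a vector in its reduced echelon basis lies in $\mathcal L$ and vanishes in every pivot position, so it is zero. Thus $\mathcal L$ is spanned by an $i$-dimensional subspace $H\subseteq\mathbb R^d$. Let $\mathcal Z_H\equiv\{z:u_z\notin H^\perp\}$. On $H$-valued polynomials, consider the map
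$$
F\mapsto\big(u_z'F(x_z),\,u_z'\dot F(x_z)\big)_{z\in\mathcal Z_H}.
$$
It is onto by Hermite interpolation, and its kernel is generated by $G_1,\dots,G_i$. For every $q\ge p$, its rank on polynomials of degree at most $q$ is
$$
i(q+1)-\sum_{l\le i}(q+1-\nu_l)=\sum_{l\le i}\nu_l.
$$
This does not depend on $q$, so the map is already onto at $q=p$. Then (5) gives $a_z(x_z)=\dot a_z(x_z)=0$ for all $z\in\mathcal Z_H$.

The remaining $u_z$ lie in the proper subspace $H^\perp$, so they are linearly independent by I4. For $z\notin\mathcal Z_H$, choose $e\in\mathbb R^d$ with $u_z'e=1$ and $u_w'e=0$ for every other $w\notin\mathcal Z_H$. Taking $F=(t-x_z)e$ in (5) gives $a_z(x_z)=0$. Hence $c(a)=0$ for all $a\in S$, which contradicts $s\ge1$.

*Step 3: counting.* Let $j\equiv\#\{i:\mu_i\le p\}$. By Step 2, $\nu_i>p$ for $i\ge j$, and
$$
(p+1-\mu_{i+1})-(p+1-\nu_i)_+\ge1\qquad\text{for }i<j.
$$
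So (6) gives
$$
K-s\ge p-\mu_1+j \tag{7}
$$
when $j\ge1$. When $j=0$, (7) holds because its right side is negative.

Suppose the theorem fails, so that $s>K-d-p+m$. Then (7) gives $d-j>m-\mu_1\ge0$. Using $s\le p+1$,
$$
2p-m\ \ge\ K-d\ =\ \sum_i(\mu_i-1)\ \ge\ j(\mu_1-1)+(d-j)p. \tag{8}
$$
This forces $d-j=1$, and hence $\mu_1=m$. The outer terms of (8) now give $p\ge(d-1)(m-1)+m$. Substituting this into the right side of (8),
$$
dm-1\ \ge\ K-d\ \ge\ 2(d-1)(m-1)+m.
$$
Thus $(d-1)(m-2)\le-1$. The only case left is $d\ge2$ and $m=1$.

*Step 4: the case $d\ge2$ and $K\le2d-1$.* Let $\mathcal R$ be the space of smooth tuples $b$ for which $\sum_zb_z(h_z)$ is constant on $D$. By Lemma 1 in the appendix, $\mathcal R$ has dimension at most $K-d$ modulo constant tuples.

Let $S_q$ be the span of $\{x^ka:a\in S,\ 0\le k\le q\}$, where multiplication is componentwise. By (3), $S_p\subseteq\mathcal R$. Multiplication by $x$ maps $S_q/S_{q-1}$ onto $S_{q+1}/S_q$. The dimensions of these quotients therefore decrease to a limit $\delta$, and $\dim S_p\ge s+p\delta$.

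If $S_p$ contains $l$ tuples that are independent over $\mathbb R[x]$, then $\dim S_{p+q}\ge l(q+1)$ for all $q$, so $l\le\delta$. A single nonzero tuple is independent over $\mathbb R[x]$, so $\delta\ge1$. Linearly independent constant tuples are also independent over $\mathbb R[x]$, so the constant tuples in $S_p$ have dimension at most $\delta$. Therefore
$$
K-d\ \ge\ s+p\delta-\delta\ \ge\ s+p-1,
$$
which is the required bound when $m=1$. ∎

To interpret the argument, view (3) as a quadrature rule whose nodes are one unit's $K$ potential treatments. The analyst sees only one node per unit, so the weight on a node cannot depend on where the other nodes are. Under rank invariance this costs nothing, because one node reveals all the others. When $d>1$, the rule must remain exact as the nodes move in $d$ independent directions.

## 3 Sharpness

The bound cannot be improved for any combination of $K$, $d$ and $p$.

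**Theorem 2.** *Let $p\ge1$ and $1\le d\le K$, and suppose $s^*\ge1$. There are a ball $\mathcal V\subset\mathbb R^d$ and real analytic functions $h_1<\dots<h_K$ that satisfy I4 at every point of $\mathcal V$ and have the following property. For each $c$ in an $s^*$-dimensional subspace, there are rational functions $a_z$ such that (4) holds under every distribution of $(V,B)$ satisfying I1–I3.*

The weights do not depend on the distribution of $V$, which therefore need not be known. The sample analog of (4) is a sum of $K$ sample means.

Table 1 reports the resulting thresholds.

**Table 1.** Fewest instrument values that can identify $\mathbb E(B)$. The fewest that can identify some nonzero linear combination are in parentheses.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $d=1$ | 2 (2) | 3 (2) | 4 (3) | 5 (3) |
| $d=2$ | 4 (3) | 5 (4) | 6 (4) | 8 (5) |
| $d=3$ | 5 (4) | 6 (5) | 8 (6) | 9 (6) |
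| $d=4$ | 6 (5) | 8 (6) | 9 (7) | 11 (8) |

In the construction, the potential treatments are the roots of a polynomial whose coefficients are affine in $V$. For $d=1$ the classical prototype is Gauss–Radau quadrature, where the weight on a node is the Christoffel function at that node.

For an example with $d=2$ and $K=4$, let $V$ have compact support in the triangle $\{v_1,v_2>0,\ v_1+v_2<1\}$. Let $h_1(v)<\dots<h_4(v)$ be the roots of
$$
P_v(x)=(x^2-1)^2-v_1x^2(x+1)^2-v_2x^2(x-1)^2.
$$
The roots are real and are separated by $-1$, $0$ and $1$. At these three points, $\dot P_v(\xi)/P_v(\xi)=\sum_z(\xi-h_z)^{-1}$ equals $-3$, $0$ and $3$, whatever the value of $v$. Partial fractions then give, in the quadratic model,
$$
\sum_z\mathbb E\Big[\frac{Y}{X^3-X}\,\Big|\,Z=z\Big]=-3\,\mathbb E(B_1),\qquad
\sum_z\mathbb E\Big[\frac{Y}{X^2-1}\,\Big|\,Z=z\Big]=\mathbb E(B_2)-3\,\mathbb E(B_0).
$$
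This attains $s^*=2$. If $B_2=0$, it identifies both mean coefficients of the linear model.

First stages that attain the bound are special. The most familiar two-dimensional first stage lies at the other extreme.

**Proposition 2.** *Let $h_z(v)=v_1+\zeta_zv_2$ for distinct numbers $\zeta_1,\dots,\zeta_K$. Under Assumptions I, $\mathcal C=\{0\}$ for every finite $K$.*

**Proof.** Let $c\in\mathcal C$. Apply $\prod_{w\ne z}(\partial_2-\zeta_w\partial_1)$ to the first coordinate of (3). This shows that the derivative of order $K-1$ of $a_z$ vanishes. Each $a_z$ is thus a polynomial, so (3) extends to all of $\mathbb R^2$. Setting $v_2=0$ shows that $c$ is a multiple of $W(v_1)$ for every $v_1$. Hence $c=0$. ∎

## 4 The Linear Model

Let $p=1$, so that $\mathbb E(B_1)$ is the average partial effect. Theorem 1 shows that identifying it requires $K\ge d+1$. The first stages that succeed with exactly $d+1$ values can be listed.

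**Theorem 3.** *Suppose Assumptions I hold with $p=1$, $d\ge2$ and $K=d+1$. Suppose also that $\mathcal V$ is connected and each $h_z$ is real analytic. If $\mathbb E(B_1)$ is identified, then there are constants $\pi_1,\dots,\pi_K$ such that one of the following holds.*

*(i) $\sum_z\pi_z=0$ and $\sum_z\pi_zh_z(v)=1$ on $\mathcal V$.*

*(ii) $\sum_z\pi_z=1$ and, for some constant $x_0$, $\sum_z\pi_z/(h_z(v)-x_0)=0$ wherever the denominators are nonzero.*

*Conversely, $\mathbb E(B_1)$ is identified by (4), with $a_z=\pi_z$ in case (i) and $a_z(x)=\pi_z/(x-x_0)$ in case (ii), provided that $a_Z(X)Y$ is almost surely defined and integrable.*

**Proof.** Take $a$ from Proposition 1(a) with $c=(0,1)'$. Both $a$ and $xa$ lie in $\mathcal R$, which by Lemma 1 has dimension at most one modulo constants. So $(\alpha+\beta x)a_z(x)=\pi_z$ for some constants $\pi_z$ and some $(\alpha,\beta)\ne0$.

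If $\beta=0$, normalize $\alpha=1$. Then (3) gives (i) on $D$. Otherwise normalize $\beta=1$ and put $x_0=-\alpha$. Then (3) gives $\sum_z\pi_z=\sum_z(h_z-x_0)a_z(h_z)=1$, and its first coordinate gives the rest of (ii) on $D$. After clearing denominators, either identity extends to $\mathcal V$ by analyticity. The converse is Proposition 1(b). ∎

Case (i) says that one contrast of the instrument has the same effect on every unit. This is a version of the homogeneity condition of Heckman and Vytlacil (1998) and Wooldridge (2003).

Case (ii) requires neither homogeneity nor rank invariance. Suppose that one unit of $X$ requires an input bundle $V\in\mathbb R^d_{++}$ that varies across agents. Let $q_z\in\mathbb R^d_{++}$ be input prices relative to the budget. An agent who spends the budget obtains $X=1/(q_Z'V)$. Condition (ii) then holds with $x_0=0$ whenever $q_1,\dots,q_{d+1}$ are affinely independent. Indeed,
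$$
Y/X=B_1+q_Z'(B_0V),
$$
so, given integrability, $\mathbb E(B_1)$ is the intercept in a linear regression of $Y/X$ on $q_Z$.

In the setting of Theorem 3 we have $s^*=1$, so $\mathbb E(B_0)$ is never identified along with $\mathbb E(B_1)$.

## 5 Conclusion

Inequality (2) gives the exact trade-off among first stage heterogeneity, the degree of the outcome equation, and the support of the instrument. The requirement of $p+1$ instrument values under rank invariance is its one-dimensional case.

Three questions are left open. First, Theorem 2 controls how many linear combinations are identified, but not which ones when $s^*\le p$. Second, I have not classified the extremal first stages beyond the case in Theorem 3. Third, the proofs use polynomials in one variable and do not cover several endogenous variables.

## A Proofs

**Proof of Proposition 1.** For (b), identity (3) gives $c'B=\sum_za_z(h_z(V))W(h_z(V))'B$. By I3, the $z$th term has the distribution of $a_z(X)Y$ given $Z=z$. Taking expectations gives (4) under every observationally equivalent distribution.

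For (a), choose balls $D$ and $\mathcal B$ centered at $v_0$ and $b_0$ so that I4 holds on $\overline D\subset\mathcal V$ and the bound in I5 holds on $D\times\mathcal B$. Each $I_z\equiv h_z(D)$ is an open interval. Let $\mathcal E$ be the Banach space of tuples $a$ with finite norm $\sum_z\int_D|a_z(h_z)|\,dv$. Let $T:\mathcal E\to L^1(D)^{p+1}$ send $a$ to the left side of (3).

I first show that each $c\in\mathcal C$ lies in the closure of the range of $T$. Navjeevan, Pinto and Santos (2023) use the same kind of duality for discrete treatments. If $c$ is not in the closure, the Hahn–Banach theorem gives a bounded $\omega:D\to\mathbb R^{p+1}$ with $\int_Dc'\omega\,dv\ne0$ and
$$
\int_D\omega(v)'W(h_z(v))\,\alpha(h_z(v))\,dv=0\qquad\text{for all }z\text{ and all bounded measurable }\alpha. \tag{9}
$$
Let $\gamma$ be a smooth density with compact support in $\mathcal B$. Add the signed density $-\varepsilon\,\omega(v)'\nabla\gamma(b)$ to the true distribution of $(V,B)$. By I5, the result is nonnegative for small $\varepsilon>0$. The marginal distribution of $V$ is unchanged, while $\mathbb E(B)$ moves by $\varepsilon\int_D\omega\,dv$.

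Now take any smooth $\phi(x,y)$ with compact support. Integrating by parts in $b$ shows that $\mathbb E[\phi(X,Y)\mid Z=z]$ changes by $\varepsilon$ times the integral in (9), with
$$
\alpha(x)=\int\partial_y\phi(x,W(x)'b)\,\gamma(b)\,db.
$$
So the distribution of the data is unchanged, and $c\notin\mathcal C$.

If $d\ge2$, Lemma 2 completes the proof. If $d=1$, passing to an almost everywhere convergent subsequence shows that $c$ lies in the column space of $A(v)\equiv[W(h_1(v)),\dots,W(h_K(v))]$ for almost every $v\in D$. This Vandermonde matrix has constant rank. So the same is true for every $v\in D$, and the Moore–Penrose inverse $A(v)^+$ is smooth. Each $h_z:D\to I_z$ is a diffeomorphism, so we may define $a_z(h_z(v))\equiv(A(v)^+c)_z$. ∎

The elements of $\mathcal R$ are known in web geometry as abelian relations. The next lemma is the first case of Chern's bound on their number (see Pereira and Pirio 2015).

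**Lemma 1.** *If $d\ge2$ and $K\le2d-1$, then $\mathcal R$ has dimension at most $K-d$ modulo constant tuples.*

**Proof.** For $b\in\mathcal R$, put $\beta_z(v)\equiv\dot b_z(h_z(v))$. Differentiating $\sum_zb_z(h_z)$ once and twice gives
$$
\sum_z\beta_z\nabla h_z=0,\qquad
\sum_z\ddot b_z(h_z)\,\nabla h_z\nabla h_z'=-\sum_z\beta_z\nabla^2h_z.
$$
The first equation confines $\beta(v_0)$ to a space of dimension $K-d$.

The matrices $\nabla h_z\nabla h_z'$ are linearly independent. To see this, fix $z$ and split the other gradients into two groups of size at most $d-1$. Choose $e_1$ and $e_2$ orthogonal to the respective groups but not to $\nabla h_z$. Multiplying by $e_1'$ on the left and $e_2$ on the right then isolates the $z$th matrix.

The second equation therefore expresses each $\ddot b_z(h_z)$ linearly in $\beta$, with continuous coefficients. Along any segment from $v_0$, $\beta$ thus solves a homogeneous linear differential equation. So $\beta(v_0)=0$ implies that $b$ is constant. ∎

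Closedness results like the following go back to Vitushkin and Henkin (1967) and Boman (1984).

**Lemma 2.** *If $d\ge2$, then $T$ has closed range. If $Ta$ is constant, then $a$ has a smooth version.*

**Proof.** Let $F\equiv\sum_za_z(h_z)$ be the first coordinate of $Ta$. Fix $z$ and a point of $D$. On a small box around that point, use coordinates $(x,y)$ with $x=h_z$ and $y\in\mathbb R^{d-1}$. The gradients are pairwise independent, so we may assume that each $h_w$, $w\ne z$, has a nonzero derivative in some coordinate of $y$ throughout the box.

Integrate $F$ against a smooth, compactly supported density $\chi(y)$. In the $w$th term, change that coordinate to $t=h_w$. For almost every $x$ in a compact interval $J$ around the chosen value of $h_z$, this gives
$$
a_z(x)=\int F(x,y)\chi(y)\,dy-\sum_{w\ne z}\int k_w(x,t)\,a_w(t)\,dt. \tag{10}
$$
Here $k_w$ is smooth and vanishes for $t$ outside a compact subset of $I_w$. The smoothness claim follows. Such coordinates also show that, on compact subintervals of $I_w$, the norm of $\mathcal E$ is equivalent to the usual $L^1$ norm.

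Suppose $a^n$ is bounded in $\mathcal E$ and $Ta^n$ converges. The first term in (10) converges in $L^1(J)$, and the other terms are bounded and equicontinuous. By the Arzelà–Ascoli theorem and a diagonal argument, there is a subsequence along which each $a^n_z$ converges in $L^1$ on compact subintervals of $I_z$.

Now take any $v\in\overline D$. If $h_z(v)\in I_z$, then $a^n_z(h_z)$ converges in $L^1$ on the part of $D$ near $v$. Otherwise $v$ is an extremum of $h_z$ on $\overline D$, so $v$ is on the boundary and $\nabla h_z(v)$ is normal to it. By pairwise independence, this happens for at most one $z$. That term also converges near $v$, since it equals $F^n$ minus the others. By compactness of $\overline D$, the subsequence converges in $\mathcal E$.

Finally, let $Ta^n$ be any convergent sequence in the range. Choose $a^n$ with norm at most twice its distance from $\ker T$. If these norms were unbounded, normalizing and applying the preceding argument would give a limit in $\ker T$ at distance at least $1/2$ from $\ker T$. So they are bounded, and a convergent subsequence gives a preimage of the limit. ∎

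**Proof of Theorem 2.** Put $s\equiv s^*$ and $g\equiv p+s-1$, so that $g\ge2s-2$. Choose integers $0\le\lambda_0\le\dots\le\lambda_d\le\lambda_0+1$ that sum to $g$. Set
$$
n_i\equiv\lambda_i+i,\qquad \kappa\equiv g-\lambda_0+d=d+\lceil gd/(d+1)\rceil.
$$
Then $\kappa\ge1+g/2\ge s$, and $\kappa\le K$ by (2).

Write $\operatorname{Wr}$ for the Wronskian. If $k$ polynomials have distinct degrees, their Wronskian has degree equal to the sum of those degrees minus $k(k-1)/2$. The same rule holds for distinct orders of vanishing at a point.

*Step 1: a family of polynomials.* Given polynomials $f_0,\dots,f_d$ with $\deg f_i=n_i$, define
$$
Q\equiv\operatorname{Wr}(f_0,\dots,f_d),\qquad
P_v\equiv\operatorname{Wr}(f_1+v_1f_0,\dots,f_d+v_df_0)=P_0+\sum_{i=1}^dv_iP_i.
$$
Then $\deg Q=g$, $\deg P_0=\kappa$, and $\deg P_i<\kappa$ for $i\ge1$. Let $\mathcal N$ and $\mathcal P$ be the complex spans of the $f_i$ and of the $P_i$. By multilinearity, $\mathcal P$ contains the Wronskian of any $d$ elements of $\mathcal N$.

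At $\xi\in\mathbb C$, choose a basis of $\mathcal N$ with orders of vanishing $o_0<\dots<o_d$. Then $\operatorname{ord}_\xi Q=\sum_i(o_i-i)$. The Wronskians that omit one basis element have orders
$$
\operatorname{ord}_\xi Q+d-o_i,\qquad i=0,\dots,d. \tag{11}
$$
These are distinct. So $\dim\mathcal P=d+1$, and (11) lists all orders at $\xi$ of nonzero elements of $\mathcal P$.

From now on take the real $f_i$ given by Lemma 3 below, so that $Q$ has simple roots. By (11), the orders of $\mathcal P$ are
$$
\{0,1,\dots,d\}\ \text{ if }Q(\xi)\ne0,\qquad \{0,2,3,\dots,d+1\}\ \text{ if }Q(\xi)=0. \tag{12}
$$
For $v$ near zero, $P_v$ has simple real roots $h_1(v)<\dots<h_\kappa(v)$. They are analytic in $v$, with
$$
\nabla h_z=-\big(P_1(h_z),\dots,P_d(h_z)\big)'\big/\dot P_v(h_z). \tag{13}
$$

*Step 2: Assumption I4.* By (12), the $P_i$ have no common root. For $d=1$ this shows that (13) is nonzero, which is all that is needed.

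For $d\ge2$, consider the map $\psi\equiv[P_0:\dots:P_d]$ from the projective line to $\mathbb P^d$. Its image lies in no hyperplane. It is also birational onto its image. Otherwise, by Lüroth's theorem, it would factor through a rational function of degree at least two. Such a function has at least two critical points, and hence a finite one. At that point all orders of $\mathcal P$ would be multiples of an integer greater than one, contrary to (12). The image therefore has degree $\kappa$.

The general position theorem states that a general hyperplane meets an irreducible nondegenerate curve of degree $\kappa$ in $\mathbb P^d$ in $\kappa$ distinct points, any $d$ of which are linearly independent (Arbarello, Cornalba, Griffiths and Harris 1985, Chapter III, §1). The hyperplane $y_0+\sum_iv_iy_i=0$ meets our curve in the points $\psi(h_z(v))$, and dropping the coordinate $y_0$ is injective on it. So, for $v$ outside a proper algebraic set, any $d$ of the gradients (13) are independent.

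Choose such a $v$ near zero for which $P_v$ also has no root in common with $Q$. Let $\mathcal V$ be a ball around it, small enough that these properties, and property (c) of Lemma 3 with $P_v$ in place of $P_0$, hold on its closure. For $\kappa<z\le K$, take affine $h_z$ with generic gradients and sufficiently large increasing intercepts, and set $a_z=0$.

*Step 3: the weights.* Let $\xi$ be a root of $Q$. By (12), an element of $\mathcal P$ that vanishes at $\xi$ also has zero derivative there. Thus the functional $P\mapsto\dot P(\xi)$ on $\mathcal P$ is a multiple of $P\mapsto P(\xi)$. It follows that
$$
\sum_{z\le\kappa}\frac1{\xi-h_z(v)}=\frac{\dot P_v(\xi)}{P_v(\xi)}
$$
does not depend on $v$. By partial fractions, neither does $\sum_{z\le\kappa}f(h_z)/Q(h_z)$ for any polynomial $f$ of degree at most $g$.

Hence, for every real polynomial $r$ of degree at most $s-1$, the weights $a_z=r/Q$ for $z\le\kappa$ satisfy (3) on $\mathcal V$ for some $c(r)$. The functions $a_z(h_z)W(h_z)$ are bounded on $\mathcal V$, so Proposition 1(b) applies.

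*Step 4: the map $r\mapsto c(r)$ is injective.* Suppose $c(r)=0$. Fix $v\in\mathcal V$ and define the polynomial $N$ by
$$
\frac{N(t)}{P_v(t)}=\sum_{z\le\kappa}\frac{r(h_z)/Q(h_z)}{t-h_z}.
$$
In the expansion at infinity, the coefficients of $t^{-1},\dots,t^{-p-1}$ are the entries of $c(r)$. So $\deg N\le\kappa-p-2$. Comparing residues shows that $r\dot P_v-NQ$ vanishes at every root of $P_v$. It therefore equals $MP_v$ for a polynomial $M$, and comparing degrees gives $\deg M\le s-2$. Property (c) of Lemma 3 now gives $r=0$. ∎

**Lemma 3.** *There are real polynomials $f_0,\dots,f_d$ of degrees $n_0,\dots,n_d$ with the following properties, all of which persist under small changes in their coefficients.*

*(a) $P_0$ has $\kappa$ distinct real roots.*

*(b) $Q$ has $g$ distinct complex roots.*

*(c) The only solution of $r\dot P_0=NQ+MP_0$ with $\deg r\le s-1$, $\deg N\le\kappa-p-2$ and $\deg M\le s-2$ is $r=N=M=0$. (A negative degree bound means that the polynomial is zero.)*

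**Proof.** For (a), I use an induction like that of Eremenko and Gabrielov (2002). Start from $1,t,\dots,t^{d-1}$, whose Wronskian is constant. Raise the degree of the last polynomial to its target one unit at a time, then do the same for the one before it, and so on. At each step, add a small multiple of the next power of $t$.

The degrees remain distinct, so each step raises the degree of the Wronskian by one. Its old simple real roots move only slightly, and its one new root must be real and distinct from them. So (a) holds on a nonempty open set of coefficients. The same induction with $d+1$ polynomials shows that (b) holds for some coefficients.

Property (b) is the nonvanishing of a discriminant. Property (c) says that a matrix whose entries are polynomials in the coefficients has full column rank. Each therefore holds on a dense open set of real coefficients as soon as it holds at one complex point. It remains to find a complex point at which (c) holds.

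Fix distinct points $\xi_1,\dots,\xi_{s-1},\eta_1,\dots,\eta_{g-2s+2}$. Impose the following conditions on a $(d+1)$-dimensional space $\mathcal N$ of complex polynomials of degree at most $n_d$:

- it has a basis with degrees at most $n_0,\dots,n_d$;
- its orders at each $\xi_l$ are at least $(0,\dots,d-2,d,d+1)$;
- its orders at each $\eta_l$ are at least $(0,\dots,d-1,d+1)$.

These conditions define Schubert varieties. Their classes are, respectively, the dual of $\sigma_\lambda$ with $\lambda=(\lambda_d,\dots,\lambda_0)$, the class $\sigma_{1,1}$, and the class $\sigma_1$. By Pieri's rule (Fulton 1997, §9.4), their intersection number counts the ways of building the Young diagram $\lambda$ through smaller diagrams by adding first $s-1$ pairs of boxes and then single boxes, with the two boxes of each pair in different rows.

Filling $\lambda$ column by column is one such way, because every column except possibly the last has $d+1\ge2$ boxes. The intersection number is thus positive, and some $\mathcal N$ meets all the conditions.

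The Wronskian $Q$ of this $\mathcal N$ is nonzero, has degree at most $g$, and has at least $g$ zeros counted with multiplicity. So all the degree and order conditions hold with equality. By (11), the smallest order of $\mathcal P$ at each $\xi_l$ is one. Put $R\equiv\prod_l(t-\xi_l)$. After replacing $f_i$ by $f_i+v_if_0$ for generic $v$, we have
$$
P_0=R\tilde P,\qquad Q=R^2\tilde Q,\qquad \gcd(R,\tilde P)=1,
$$
with $\deg\tilde P=\kappa-s+1\ge1$ and $\deg\tilde Q=p-s+1$.

Let $(r,N,M)$ solve the equation in (c). Evaluating at $\xi_l$ gives $r(\xi_l)=0$, so $r=\theta R$ for a constant $\theta$. Dividing the equation by $RP_0$ gives
$$
\theta\,\frac{\dot P_0}{P_0}=\frac{N\tilde Q}{\tilde P}+\frac MR.
$$
Sum the residues of both sides over the roots of $\tilde P$. The left side gives $\theta\deg\tilde P$. The term $M/R$ has no poles there. The term $N\tilde Q/\tilde P$ has all its poles there and is $O(t^{-2})$ at infinity, so its residues sum to zero. Hence $\theta=0$.

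It follows that $M/R=-N\tilde Q/\tilde P$ has no pole at any $\xi_l$, so $R$ divides $M$. Since $\deg M<\deg R$, we get $M=0$, and then $N=0$. ∎
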